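# THE CRITICAL SNR FOR SPARSITY PATTERN DETECTION WITH FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that is sparse in a frame lies in one of exponentially many subspaces. Fletcher, Rangan and Goyal found a constant critical signal-to-noise ratio (SNR) that is necessary for identifying the subspace, and sufficient when the subspaces are drawn independently. The subspaces of a frame are not independent. This paper determines the SNR needed by the best possible frame, however it is conditioned. Let the dimension $N$, the frame size and the sparsity bound $\alpha N$ grow proportionally. The least SNR at which every sparsity pattern can be detected with error probability at most $\epsilon$ is asymptotic to $4\alpha^3N^2\ln N/(\pi\ln^2(1-\epsilon))$, and Gaussian frames attain it. When the sparsity is known and the error is averaged over patterns, the threshold still has order $N^2\ln N$. In that setting we also find the exponent of the optimal detection probability to within constant factors.

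***Index Terms***— compressed sensing, frames, maximum likelihood, Poisson approximation, strong converse, unions of subspaces

## 1. INTRODUCTION

Many detection problems ask which of a large collection of vectors are present in a noisy observation. Let $T$ be an $N\times M$ matrix and let

$$y=x+d,\qquad x=Tu, \tag{1}$$

where $u$ has at most $K$ nonzero entries and $d$ is white Gaussian noise. The task is to find the support of $u$.

Fletcher, Rangan and Goyal [1] studied this problem for any collection of $e^{NR}$ subspaces of dimension $K=\alpha N$, with $x$ an isotropic Gaussian vector in one of them. Their Theorem 2 states that reliable detection requires an SNR of at least $\gamma_{\rm crit}$, where

$$R=\tfrac12\ln(1+\gamma_{\rm crit})-\tfrac\alpha2\ln(1+\gamma_{\rm crit}/\alpha), \tag{2}$$

and that any larger SNR suffices for independent random subspaces. For frames, the theorem gives only the necessary condition.

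Later work obtained necessary and sufficient conditions for support recovery in many regimes [2–6]. It shows that the smallest coefficient of $u$ governs exact recovery, and that a bounded SNR is insufficient when the dimensions are proportional. These results place their assumptions on $u$ and take $T$ to be random or normalized. For an orthonormal basis and Gaussian coefficients, the same reasoning leads to an SNR of order $N^2\ln N$.

That reasoning does not cover general frames in the model of [1]. There the law of $x$ depends on $T$ only through its subspaces, and the entries of $u$ can be strongly dependent. For example, if all columns lie very near one subspace of dimension $K-1$, the coefficients tend to be small together or not at all. An ill-conditioned frame might therefore perform far better than an orthonormal basis.

We show that it cannot. Theorem 1 gives the exact limit of the optimal worst-case detection probability over all frames. Theorem 2 treats the average error used in [1] and raises the necessary SNR from the constant (2) to its correct order $N^2\ln N$. Theorem 3 draws a consequence for sparse approximation. Proofs are in Section 6.

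## 2. FRAME SIGNAL MODELS

By a *frame* we mean an $N\times M$ matrix $T$ with columns $t_1,\dots,t_M$, any $K$ of which are linearly independent. For $S\subseteq\{1,\dots,M\}$, let $V_S$ be the span of the corresponding columns and $P_S$ the orthogonal projection onto $V_S$. We write $S+j$ and $S-i$ for adding and removing an element.

**Assumption 1** *Given the pattern $S$, the vectors $x\sim\mathcal N(0,\lambda P_S)$ and $d\sim\mathcal N(0,I_N)$ are independent, where $\lambda=\gamma N/K$.*

This is the signal model of [1], and $\gamma=\mathbf E\|x\|^2/\mathbf E\|d\|^2$ when $|S|=K$. The law $Q_S$ of $y$ has density

$$q_S(y)=q_\emptyset(y)\,(1+\lambda)^{-|S|/2}\exp\Big(\frac{\lambda\|P_Sy\|^2}{2(1+\lambda)}\Big). \tag{3}$$

We consider two measures of performance, each optimized over possibly randomized detectors $\hat S$:

$$P_{\rm wc}=\sup_{\hat S}\min_{|S|\le K}Q_S(\hat S=S),\qquad P_{\rm av}=\sup_{\hat S}\binom MK^{-1}\sum_{|S|=K}Q_S(\hat S=S).$$

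Thus $P_{\rm wc}\le P_{\rm av}$, and $1-P_{\rm av}$ is the maximum likelihood (ML) error probability studied in [1].

All limits are taken with $N\to\infty$, $K/N\to\alpha\in(0,1)$ and $M/N\to\beta\in[1,\infty)$. Put $L=\ln M$ and $n_0=\lfloor(N-K)/2\rfloor$.

**Definition 1** *A sequence of frames is* stable *if there are constants $c_0,C_0>0$ such that $\|T\|\le C_0$, and $\|Tv\|\ge c_0\|v\|$ for every $v$ with at most $K+n_0$ nonzero entries.*

Matrices with independent $\mathcal N(0,1/N)$ entries satisfy these inequalities with probability tending to one (Lemma 4). Our bounds for arbitrary frames do not use stability.

## 3. WORST-CASE DETECTION BOUNDS

The first result is stated in terms of

$$\kappa=2K\sqrt{\frac{\ln M}{\pi\lambda}}. \tag{4}$$

**Theorem 1** *Let the SNR depend on $N$ in any way.*

*(a) For every sequence of frames, $P_{\rm wc}\le e^{-\kappa}+o(1)$.*

*(b) For every stable sequence of frames, both $P_{\rm wc}$ and $P_{\rm av}$ equal $e^{-\kappa}+o(1)$.*

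Part (a) applies to all frames and detectors, and part (b) shows that Gaussian frames meet the bound. For fixed $\epsilon\in(0,1)$, the least SNR at which some frame achieves $P_{\rm wc}\ge1-\epsilon$ is therefore

$$\gamma_\epsilon=(1+o(1))\,\frac{4\alpha^3N^2\ln N}{\pi\ln^2(1-\epsilon)}. \tag{5}$$

Unlike (2), this value does not depend on the redundancy $\beta$. The limiting error probability is also a continuous function of the normalized SNR, whereas for independent subspaces it is a step function.

## 4. AVERAGE DETECTION BOUNDS

We next bound $P_{\rm av}$ for arbitrary frames, including SNRs at which it is exponentially small. For $\lambda>1$, define

$$\kappa'=K\sqrt{\frac{\ln\min(\lambda,K)}{\lambda}}.$$

**Theorem 2**

*(a) Let $f\ge1$ be an integer and let $0<\sigma\le\sqrt\lambda$. Suppose that*

$$22f\sqrt\lambda\le K\sigma,\qquad 2f\,e^{32\sigma^2+2}\le M-K. \tag{6}$$

*Then every frame has $P_{\rm av}\le4e^{-f}$.*

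*(b) There are positive constants $c,C,\lambda_0$, depending only on $\alpha$ and $\beta$, such that for all large $N$ and all $\lambda\ge\lambda_0$,*

$$c\,e^{-C\kappa'}\le\sup_TP_{\rm av}\le11\,e^{-c\kappa'}.$$

At any fixed SNR, part (a) applies with $f$ proportional to $N$. The ML error probability of every frame then tends to one exponentially fast, even above $\gamma_{\rm crit}$.

By part (b), the error probability still tends to one whenever $\gamma=o(N^2\ln N)$. By Theorem 1(b), it tends to zero for Gaussian frames when $\gamma/(N^2\ln N)\to\infty$. We have not determined whether the exact constant in (5) is also optimal over all frames for $P_{\rm av}$.

## 5. APPROXIMATION ERROR BOUNDS

Now let $y\sim\mathcal N(0,I_N)$ and set $\rho_{\min}=\min_{|S|=K}\|y-P_Sy\|^2/\|y\|^2$. Theorem 1 of [1] bounds its mean below by the solution $\rho^*\in(0,1-\alpha)$ of $D(\alpha,1-\rho^*)=2R$. Here $D$ is the binary relative entropy in nats and $R=\lim N^{-1}\ln\binom MK$. Related bounds, also based on counting subspaces, appear in [7–9].

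**Theorem 3** *There is $\rho>\rho^*$, depending only on $\alpha$ and $\beta$, such that $\Pr(\rho_{\min}\le\rho)\to0$ for every sequence of frames.*

It is remarked without proof in [1] that frames do not attain $\rho^*$. Theorem 3 proves this uniformly over all frames.

## 6. PROOFS

Below, $c$ and $C$ are positive constants that may depend on fixed parameters but not on $N$ or $S$.

For $i\in S$, let $e_i^S$ be the unit vector in $V_S$ that is orthogonal to $V_{S-i}$ and has $\langle e_i^S,t_i\rangle>0$. Write

$$a_i=\langle e_i^S,y\rangle,\qquad c_{ij}(S)=\langle e_i^S,e_j^S\rangle,\qquad s_{ij}(S)=\sqrt{1-c_{ij}(S)^2}.$$

Under $Q_S$, each $a_i$ is $\mathcal N(0,1+\lambda)$. By (3), $q_S\le\lambda^{-1/2}e^{h^2/2}q_{S-i}$ on the set $\{|a_i|\le h\}$. Hence for every detector and every $A$ with $|A|<K$,

$$\sum_{i\notin A}Q_{A+i}\big(\hat S=A+i,\ |a_i|\le h\big)\le\frac{e^{h^2/2}}{\sqrt\lambda}. \tag{7}$$

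Adding independent noise to $y$ and rescaling lowers $\lambda$, so $P_{\rm wc}$ and $P_{\rm av}$ are nondecreasing in $\lambda$. By passing to subsequences, it therefore suffices to prove Theorem 1 when $\kappa\to\kappa_0\in(0,\infty)$. In that case $\sqrt\lambda$ has order $K\sqrt L$.

### 6.1. Proof of Theorem 1(a)

Fix $p>0$. Suppose that, along a subsequence, there are frames and detectors with

$$Q_S(\hat S=S)\ge p\quad\text{for all }|S|\le K. \tag{8}$$

We must show that $p\le e^{-\kappa_0}$. We will use (8) to construct a random pattern for which the number of small $a_i$ behaves like a Poisson variable.

Let $U=\{1,\dots,K\}$, and let $w_1,\dots,w_K\in V_U$ be positive multiples of the basis dual to $t_1,\dots,t_K$. Let $G$ be their Gram matrix, with principal submatrices $G_B$. If $S=U\setminus B$, then $V_S$ is the orthogonal complement in $V_U$ of $\{w_j:j\in B\}$. For $i\in S$, the vector $P_Sw_i$ is a positive multiple of $e_i^S$. Put

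$$\Delta_i(B)=\|P_Sw_i\|^2=\det G_{B+i}/\det G_B.$$

This is nonincreasing in $B$, and

$$\Delta_i(B+j)=\Delta_i(B)\,s_{ij}(S)^2. \tag{9}$$

**Lemma 1** *The $w_i$ can be scaled so that the following holds. There are $B_0\subseteq B_1\subseteq U$ with $|B_1\setminus B_0|=K-o(K)$ such that $|\ln\Delta_i(B)|\le L^3$ whenever $B_0\subseteq B\subseteq B_1$ and $i\in B_1\setminus B$.*

*Proof.* For $\tau>0$, draw $B\subseteq U$ with probability $\det(G_B/\tau)/\det(I+G/\tau)$, and put $S=U\setminus B$. This is the determinantal process with kernel $\Pi_\tau=G(\tau I+G)^{-1}$. We use the standard identities [10]

$$\Pr(A\subseteq B)=\det(\Pi_\tau)_A,\qquad\Pr(A\subseteq S)=\det(I-\Pi_\tau)_A.$$

They give $\mathbf E|B|=\operatorname{tr}\Pi_\tau$ and $\operatorname{Var}|B|=\operatorname{tr}\Pi_\tau(I-\Pi_\tau)$.

We choose the scaling by the method of Barthe and Forster [11, 12]. The function

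$$z\mapsto\ln\sum_B\det(G_B)\,e^{\sum_{i\in B}z_i}-\tfrac12\sum_iz_i$$

is at least $\frac12\|z\|_1$ plus a quantity independent of $z$, so it has a minimizer. Multiply each $w_i$ by $e^{z_i/2}$ at this minimizer. Stationarity says that every diagonal entry of $\Pi_1$ is now $1/2$.

Let $m(\tau)=\mathbf E|B|$ for $\tau\ge1$, and $m(\tau)=\mathbf E|S|$ for $\tau\le1$. Hadamard's inequality gives $\Pr(B=A)\le2^{-|A|}$ in the first case and $\Pr(S=A)\le2^{-|A|}$ in the second. If $m(\tau)\ge8$, Chebyshev's inequality then shows that, with probability at least $1/2$, the drawn pattern has prior probability at most $2^{-m(\tau)/2}$.

Consider the event that this happens and $\hat S=S$. By (8), it has probability at least $p/2$. If $y$ were independent of $S$, it would have probability at most $2^{-m(\tau)/2}$. Data processing gives $I(S;y)\ge(p\,m(\tau)/4-1)\ln2$. Thus, in all cases,

$$m(\tau)\le C\,(I(S;y)+1). \tag{10}$$

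To bound the mutual information, let $W=\sum_iw_iw_i^{\mathsf T}$, acting on $V_U$. Its eigenvalues $g_1,\dots,g_K$ are those of $G$. On $V_U$ we have $\mathbf EP_S=(I+W/\tau)^{-1}$, as in [13]. Indeed, for $\tau=1$ and $v\in V_U$, the Cauchy–Binet formula gives

$$\sum_B\det(G_B)\|P_{U\setminus B}v\|^2=\det(I+W+vv^{\mathsf T})-\det(I+W)=\det(I+W)\,v^{\mathsf T}(I+W)^{-1}v,$$

and other values of $\tau$ follow by rescaling.

Since a Gaussian maximizes entropy for a given covariance,

$$I(S;y)\le\frac12\sum_{l=1}^K\psi\Big(\frac{\tau}{\tau+g_l}\Big),\qquad\psi(\nu)=\ln(1+\lambda\nu)-\nu\ln(1+\lambda)\ge0.$$

The integral of each summand with respect to $\ln\tau$ is

$$\int_0^1\frac{\psi(\nu)}{\nu(1-\nu)}\,d\nu\le\int_0^1\frac{\ln(1+\lambda\nu)}{\nu}\,d\nu+\ln(1+\lambda)\le CL^2.$$

By (10), there are therefore $\tau_+\in[1,e^{L^3}]$ and $\tau_-\in[e^{-L^3},1]$ with $m(\tau_\pm)\le CK/L$.

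Let $B_0$ maximize $\det(G_B/\tau_+)$. Let $B_1$ maximize $\det(G_B/\tau_-)$ among supersets of $B_0$. For $B$ and $i$ as in the lemma, maximality gives

$$\tau_-\le\Delta_i(B_1-i)\le\Delta_i(B)\le\Delta_i(B_0)\le\tau_+.$$

It remains to bound the sizes. By maximality, the diagonal entries of $G_{B_0}^{-1}$ are at most $1/\tau_+$. So at least half the eigenvalues of $G_{B_0}$ are at least $\tau_+/2$. Interlacing gives $|B_0|\le6m(\tau_+)$.

Similarly, the Schur complement of $G_{B_1}$ in $G$ has diagonal entries $\Delta_i(B_1)\le\tau_-$, so at least half its eigenvalues are at most $2\tau_-$. Its inverse is a principal submatrix of $G^{-1}$, and interlacing gives $K-|B_1|\le6m(\tau_-)$. □

We now define the random pattern used in the rest of the proof. Fix $\delta\in(0,1/4)$ and put $F=B_1\setminus B_0$. Choose an integer $n$ uniformly in $[\delta K,2\delta K]$. Form $B$ by adding a uniform $n$-element subset of $F$ to $B_0$, and let $S=U\setminus B$.

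Removing a prescribed number $o(K)$ of further uniform elements of $F$ from $S$ changes its law by $o(1)$ in total variation. We call this *stationarity*. The use of a random $n$ to weaken correlations follows the pinning argument of [14].

For distinct $i,j\in F\cap S$, call $i$ a *partner* of $j$ if $s_{ij}(S)\le K^{-0.9}$.

**Lemma 2** *Let $(i,j)$ be a uniform pair of distinct elements of $F\cap S$. Then $\mathbf Ec_{ij}^2\le CL^3/K$, and the probability that $j$ has a partner tends to zero.*

*Proof.* Let $\Phi_n$ be the expectation of $\ln\Delta_j(B)$ when exactly $n$ elements are added to $B_0$. By Lemma 1, $|\Phi_n|\le L^3$. Telescoping gives

$$\mathbf E(\Phi_n-\Phi_{n+k})\le CkL^3/K,\qquad1\le k\le\delta K. \tag{11}$$

By (9), the left side for $k=1$ equals $\mathbf E[-\ln(1-c_{ij}^2)]$. This proves the first claim.

For the second, call $S$ *fragile* if both of the following hold:

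- $\sum_{i,i'\in F\cap S}c_{ii'}(S)^2\le K^{1.1}$.
- At least $K^{0.7}$ elements $i\in F\cap S$ admit some $j\in F\setminus S$ with $s_{ij}(S+j)\le2K^{-0.9}$.

The first condition holds with probability $1-o(1)$ by the first claim. We show that fragile patterns are nevertheless rare.

Fix a fragile $S$. Let $Y$ count the elements $i$ in the second condition that have $|a_i|\le K^{0.8}$. Each does so with the same probability $\theta\ge K^{-0.21}$. For an even function $\varphi$, the Hermite expansion gives $\operatorname{Cov}(\varphi(a_i),\varphi(a_{i'}))\le c_{ii'}^2\operatorname{Var}\varphi(a_i)$. Hence $\mathbf EY\ge\theta K^{0.7}$ and $\operatorname{Var}Y\le\theta K^{1.1}$. So $Y\ge K^{0.4}$ with probability $1-o(1)$.

Also with probability $1-o(1)$, all the standard normal variables $z_j=\langle e_j^{S+j},y\rangle$, $j\in F\setminus S$, satisfy $|z_j|\le L$. For a counted $i$ and its associated $j$, put $s=s_{ij}(S+j)$. Then

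$$\|P_{S-i+j}y\|^2-\|P_Sy\|^2=\big(a_i\sqrt{1-s^2}\pm z_js\big)^2-a_i^2\ge-a_i^2s^2-2|a_iz_j|s\ge-o(1).$$

By (3), at least $K^{0.4}$ patterns with the same prior probability as $S$ have likelihood at least $q_S(y)/2$. The posterior probability of $S$ is then at most $2K^{-0.4}$.

For any detector, the probability of being correct while the true pattern has posterior probability at most $\eta$ is itself at most $\eta$. Together with (8), this gives $(p-o(1))\Pr(S\text{ is fragile})\le2K^{-0.4}$. Thus $\Pr(S\text{ is fragile})\to0$.

Now assign one partner to each element that has any. Let $H$ be a uniform subset of $F\cap S$ of size $\lceil K^{0.8}\rceil$, and put $S'=S\setminus H$. Call $j\in H$ *useful* if it has a partner and:

1. its assigned partner is outside $H$;
2. no other element of $H$ is assigned the same partner;
3. $\Delta_j((B\cup H)-j)\ge\Delta_j(B)/4$.

For a uniform $j\in H$, the probability of having a partner and violating one of these conditions is $o(1)$. For condition 1, it is at most $C|H|/K$. For condition 2, elements $j,j'$ with a common partner have $|c_{jj'}|\ge1/2$, so the probability is at most $C|H|L^3/K$. For condition 3, apply Markov's inequality and (11) with $k=|H|-1$.

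If $j$ is useful and $i$ is its assigned partner, then

$$s_{ij}(S'+j)^2=\frac{\Delta_j((B\cup H)-j+i)}{\Delta_j((B\cup H)-j)}\le\frac{4\Delta_j(B+i)}{\Delta_j(B)}\le4K^{-1.8}.$$

So if there are at least $K^{0.7}$ useful elements, $S'$ satisfies the second condition of fragility. By stationarity, this has probability $o(1)$. The expected fraction of useful elements in $H$ is therefore $o(1)$, which proves the second claim. □

Put $h^2=2(1-\delta)L$, and let $X$ be the number of $i\in F\cap S$ with $|a_i|\le h$.

**Lemma 3** *We have $\limsup\Pr(X=0)\le e^{-\kappa_1}$, where $\kappa_1=(1-3\delta)\sqrt{1-\delta}\,\kappa_0$.*

*Proof.* We use the identity behind Chen's Poisson approximation [15]. Let $\mu=\Pr(|a_i|\le h)$, so that $K\mu\to\sqrt{1-\delta}\,\kappa_0$. Take $j$ uniform in $F\cap S$, and let $X_j$ be the count $X$ with $j$ omitted. Since $|F\cap S|\ge(1-3\delta)K$ for large $N$,

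$$(k+1)\Pr(X=k+1)\ge(1-3\delta)K\mu\,\Pr\big(X_j=k\ \big|\ |a_j|\le h\big). \tag{12}$$

The conditioning does not change the law of $(S,j)$.

For $i\ne j$, we have $a_i=c_{ij}a_j+s_{ij}a_i'$, where $a_i'=\langle e_i^{S-j},y\rangle$. Given $(S,j)$, the vector $(a_i')$ is independent of $a_j$ and has the same law as under $Q_{S-j}$. Let $X'$ count the $i\in F\cap(S-j)$ with $|a_i'|\le h$. By stationarity, the laws of $X'$ and $X$ differ by $o(1)$.

Given $a_j\in[-h,h]$, the conditions $|a_i|\le h$ and $|a_i'|\le h$ disagree on a set of values of $a_i'$ of length at most

$$2h\,(1-s_{ij}+|c_{ij}|)/s_{ij}\le4h|c_{ij}|/s_{ij}.$$

This set has probability at most $C|c_{ij}|/(Ks_{ij})$. If $j$ has no partner, then $|c_{ij}|/s_{ij}\le2|c_{ij}|+2K^{0.9}c_{ij}^2$. Summing over $i$ and using Lemma 2 gives

$$\Pr\big(X_j\ne X'\ \big|\ |a_j|\le h\big)\le o(1)+C\sqrt{L^3/K}+CL^3K^{-0.1}=o(1).$$

Thus (12) yields $(k+1)\Pr(X=k+1)\ge\kappa_1\Pr(X=k)-o(1)$. By induction, $\Pr(X=k)\ge\Pr(X=0)\kappa_1^k/k!-o(1)$ for each fixed $k$. Sum over $k\le k_0$, and let $N\to\infty$ and then $k_0\to\infty$. □

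To finish, condition on $n$ and sum (7) over the $\binom{|F|}{n+1}$ possible sets $A=S-i$ with $i\in F\cap S$. This gives

$$\Pr(\hat S=S,\ X\ge1\mid n)\le\frac{\binom{|F|}{n+1}}{\binom{|F|}{n}}\cdot\frac{M^{1-\delta}}{\sqrt\lambda}\le\frac{M^{1-\delta}}{\delta\sqrt\lambda}\to0.$$

By (8) and Lemma 3, $p\le e^{-\kappa_1}$. Now let $\delta\to0$. □

### 6.2. Proof of Theorem 1(b)

We first record two lemmas, which are also used for Theorem 2.

**Lemma 4** *For suitable $c_0,C_0$ depending on $\alpha,\beta$, a matrix with independent $\mathcal N(0,1/N)$ entries satisfies the inequalities of Definition 1 with probability $1-o(1)$.*

*Proof.* The standard norm bound for Gaussian matrices gives $\|T\|\le C_0=2+\sqrt\beta$ with probability $1-o(1)$. The unit vectors with at most $K+n_0$ nonzero entries have an $\eta$-net of size at most $2^M(3/\eta)^{K+n_0}$. Each net point $v$ satisfies $\Pr(\|Tv\|\le2C_0\eta)\le(2\sqrt e\,C_0\eta)^N$. Since $N-K-n_0\ge cN$, the union bound tends to zero for a small constant $\eta$. Take $c_0=C_0\eta$. □

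From now on the frames are stable. For the true pattern $S$, write $\hat x=P_Sy=T\hat u$, with $\hat u$ supported on $S$, and put $r=y-\hat x$. The vectors $\hat x$ and $r$ are independent. Call a pattern $S'$ *far* if $|S'|\le K$ and $|S\setminus S'|\ge n_0$.

**Lemma 5** *For $b>0$, the probability that $\operatorname{dist}(\hat x,V_{S'})\le b\sqrt N$ for some far $S'$ is at most $2^M(Cb/\sqrt\lambda)^{n_0}$.*

*Proof.* Fix $S'$ and a set $D\subseteq S\setminus S'$ of size $n_0$. Stability gives $\operatorname{dist}(v,V_{S'})\ge(c_0/C_0)\|v\|$ for $v\in V_D$. Given $\hat x-P_D\hat x$, the event therefore confines $P_D\hat x$ to a ball in $V_D$ of radius $Cb\sqrt N$. This ball has volume at most $(Cb)^{n_0}$, and the density of $P_D\hat x$ is at most $\lambda^{-n_0/2}$. Sum over $S'$. □

Write $e_i=e_i^S$. By stability, $\langle e_i,t_i\rangle\in[c_0,C_0]$, and the Gram matrix of the $e_i$ has spectrum in $[c,C]$. Note that $a_i=\hat u_i\langle e_i,t_i\rangle$.

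Form a graph on $\{1,\dots,M\}$ by joining two distinct indices when the relevant inner product below exceeds $1/L$ in absolute value:

- $\langle e_i,e_{i'}\rangle$ for $i,i'\in S$;
- $\langle e_i,t_j\rangle$ for $i\in S$, $j\notin S$;
- $\langle(I-P_S)t_j,t_{j'}\rangle$ for $j,j'\notin S$.

These three matrices have bounded operator norm, so all degrees are at most $CL^2$.

*The Poisson limit.* Let $b=O(\sqrt L)$ and $\mu=\Pr(|a_i|\le b)$. For fixed $k$, any $k$ of the events $\{|a_i|\le b\}$ have joint probability at most $C^k\mu^k$. If their indices span no edge, the probability is $(1+o(1))\mu^k$. Only $O(K^{k-1}L^2)$ tuples span an edge. The method of factorial moments therefore gives, uniformly in $S$,

$$Q_S\big(|a_i|>b\text{ for all }i\in S\big)=\exp\Big(-\frac{2b|S|}{\sqrt{2\pi\lambda}}\Big)+o(1). \tag{13}$$

Take $b^2=2(1-\delta)L$ and sum (7), with $h=b$, over all $A$ of size $K-1$. This shows that $P_{\rm av}\le\exp(-\sqrt{1-\delta}\,\kappa)+o(1)$ for every $\delta\in(0,1)$. It remains to bound $P_{\rm wc}$ below.

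*The detector.* Fix $\delta>0$, and put $h^2=(2+2\delta)L$ and $\omega=\ln L$. Let $\hat S$ minimize $\|y-P_{S'}y\|^2+h^2|S'|$ over $|S'|\le K$. The following hold with probability $1-o(1)$, uniformly in $S$.

1. For every $A$ disjoint from $S$, $\|P_{S\cup A}r\|^2\le(2+\delta)L|A|$.
2. We have $\|r\|\le2\sqrt N$, and $\operatorname{dist}(\hat x,V_{S'})>L\sqrt N$ for every far $S'$.
3. At most $\omega$ indices have $a_i^2\le\omega L$.
4. The set $\Omega=\{i\in S:|a_i|\le L\}$ has at most $L$ elements, and no two of them are within graph distance two.
5. We have $|\langle r,t_j\rangle|\le L^{1/4}$ for every $j$ within graph distance $\omega^2$ of $\Omega$.

For property 1, the chi-squared Chernoff bound gives a failure probability of at most $\sum_{k\ge1}(CM^{-c})^k$. Property 2 follows from the same Chernoff bound and Lemma 5. The counts in properties 3 and 4 have means $O(\sqrt\omega)$ and $O(\sqrt L)$, and the expected number of nearby pairs in $\Omega$ is $O(KL^6/\lambda)$. For property 5, $r$ is independent of $\Omega$. Given property 4, there are $e^{O(\omega^3)}$ relevant indices, each failing with probability at most $e^{-c\sqrt L}$.

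Assume these properties, and suppose also that $a_i^2>(1+\delta)h^2$ for all $i\in S$. We claim that $\hat S=S$. By (13), this gives $P_{\rm wc}\ge e^{-(1+\delta)\kappa}-o(1)$ and completes the proof.

Suppose that $\hat S\ne S$, and put $D=S\setminus\hat S$ and $A=\hat S\setminus S$. By property 2, a far pattern has objective value at least $(L-2)^2N>4N+h^2K$. Hence $|D|<n_0$ and $|S\cup A|\le K+n_0$.

Write $P_{\hat S}y=\hat x+Tv$, where $v$ is supported on $S\cup A$ and $v_i=-\hat u_i$ on $D$. Optimality gives

$$\|Tv\|^2-2\langle r,Tv\rangle+h^2|A|\le h^2|D|. \tag{14}$$

By property 1,

$$2\langle r,Tv\rangle\le\sqrt{\frac{2+\delta}{2+2\delta}}\;\big(\|Tv\|^2+h^2|A|\big).$$

So (14) and stability imply that $D\ne\emptyset$, $|A|\le C|D|$ and $\|v\|^2\le CL|D|$. At least half the elements of $D$ then have $a_i^2\le CL$, and property 3 gives $|D|\le2\omega$. Consequently

$$|A|\le C\omega,\qquad\sum_{j\in A}|v_j|\le C\omega\sqrt L,\qquad D\subseteq\Omega.$$

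Let $A_1$ consist of the elements of $A$ joined to $D$ by a path inside $D\cup A$, and let $A_2=A\setminus A_1$. Decompose $Tv=z_0+z_1+z_2$, where

$$z_0=P_STv,\qquad z_k=(I-P_S)\sum_{j\in A_k}v_jt_j\quad(k=1,2).$$

No edge joins $A_1$ to $A_2$, so $\langle z_1,z_2\rangle=O(\omega^2)$. Property 5 gives $\langle r,z_1\rangle=O(\omega L^{3/4})$. Property 1 gives $\|z_2\|^2-2\langle r,z_2\rangle+h^2|A_2|\ge0$.

Let $D_0$ consist of the elements of $D$ with no neighbor in $A$. By property 4, $|A_1|\ge|D\setminus D_0|$. Thus (14) yields

$$\|z_0\|^2+\|z_1\|^2\le h^2|D_0|+o(L). \tag{15}$$

For $i\in D$ we have

$$\langle e_i,z_0\rangle=-a_i+\sum_{j\in A}v_j\langle e_i,t_j\rangle. \tag{16}$$

If $i\in D_0$, the sum in (16) is $o(1)$. By property 4, the Gram matrix of $(e_i)_{i\in D}$ has norm at most $1+2\omega/L$. Hence $\|z_0\|^2\ge(1+\delta-o(1))h^2|D_0|$, and (15) forces $D_0=\emptyset$.

It follows from (15) that $\|z_0\|$ and $\|z_1\|$ are $o(\sqrt L)$. By stability, so is $\|\sum_{j\in A_1}v_jt_j\|$. The terms of (16) with $j\in A_2$ sum to $o(1)$. Therefore $a_i=o(\sqrt L)$ for $i\in D$, a contradiction. □

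### 6.3. Proof of Theorem 2

*Part (a).* We couple the signal to a nearby signal with a different pattern. Let $S$ be uniform of size $K$, and let $x$ be as in Assumption 1. Choose a uniform set $B$ of $2f$ indices outside $S$, and put

$$U=S\cup B,\qquad z=x+\xi,\qquad\xi\sim\mathcal N\big(0,\sigma^2(P_U-P_S)\big),$$

with $\xi$ conditionally independent of $x$. Given $(U,z)$, draw a conditionally independent copy $S'$ of $S$. Put $B'=U\setminus S'$ and $x'=P_{S'}z$. Since $x=P_Sz$, the tuples $(S,B,x,z)$ and $(S',B',x',z)$ have the same law. The noise $d$ is independent of all these variables.

Let $\mathcal E$ be the event that $\|x-x'\|^2\le32f\sigma^2$ and $|B\cap B'|<f$. Each of $\|z-x\|^2$ and $\|z-x'\|^2$ exceeds $8f\sigma^2$ with probability at most $\Pr(\chi^2_{2f}>8f)\le e^{-f}$. So the first condition fails with probability at most $2e^{-f}$.

For the second condition, fix $U$. For $A\subseteq U$, let $g_A$ be the centered Gaussian density on $V_U$ with variance $\lambda$ on $V_{U\setminus A}$ and variance $\sigma^2$ on its orthogonal complement. Given $B$, the vector $z$ has density $g_B$. If $A\subseteq B$ and $|A|=f$, then $g_B\le(\sqrt\lambda/\sigma)^fg_A$.

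Every $B$ with $|B\cap B'|\ge f$ is the disjoint union of an $f$-element subset of $B'$ and an $f$-element set $A$. Hence, for every $B'$,

$$\sum_{B:\,|B\cap B'|\ge f}g_B\le\Big(\frac{4\sqrt\lambda}{\sigma}\Big)^f\sum_{A\subseteq U,\ |A|=f}g_A.$$

Average over $B'$ given $z$, and integrate over $z$. By (6),

$$\Pr(|B\cap B'|\ge f)\le\Big(\frac{4\sqrt\lambda}{\sigma}\Big)^f\frac{\binom{K+2f}{f}}{\binom{K+2f}{2f}}\le\Big(\frac{8f\sqrt\lambda}{K\sigma}\Big)^f\le e^{-f}.$$

Thus $\Pr(\mathcal E^c)\le3e^{-f}$.

Now run the detector on $x'+d$. If it outputs $S$ and $\mathcal E$ holds, then its output has more than $f$ elements outside $S'$, all lying in $B'$. Given $(S',x',d)$, the set $B'$ is uniform outside $S'$. Therefore

$$\Pr\big(\hat S(x'+d)=S,\ \mathcal E\big)\le\Big(\frac{2f}{M-K}\Big)^f.$$

The likelihood ratio of $\mathcal N(x,I)$ to $\mathcal N(x',I)$ has second moment $e^{\|x-x'\|^2}$ under the latter law. By Cauchy–Schwarz and (6),

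$$\Pr\big(\hat S(x+d)=S,\ \mathcal E\big)\le e^{16f\sigma^2}\Big(\frac{2f}{M-K}\Big)^{f/2}\le e^{-f}.$$

This proves (a).

*Part (b).* Put $\ell=\ln\min(\lambda,K)$. For the upper bound, take $\sigma^2=\ell/200$ and $f=\lfloor c_1K\sigma/\sqrt\lambda\rfloor$. The quantity $\sigma e^{32\sigma^2}/\sqrt\lambda$ is bounded, so (6) holds for a small constant $c_1$. Hence $P_{\rm av}\le4e^{-f}\le11e^{-c\kappa'}$, the case $f=0$ being trivial.

For the lower bound, take the stable frames of Lemma 4 and use the notation of Section 6.2, with $|S|=K$. Put $b=2C_0\sqrt\ell$ and $h=2b/c_0^2$. Consider two independent events:

- $\mathcal E_1$: $\|r\|\le2\sqrt N$, and $|\langle r,t_j\rangle|\le b$ for all $j$.
- $\mathcal E_2$: $|\hat u_i|\ge h$ for all $i\in S$, and $\operatorname{dist}(\hat x,V_{S'})>4\sqrt N$ for every far $S'$.

On these events, every far pattern has a larger residual than $S$. Let $S'\ne S$ be any other pattern of size $K$, and put $k=|S\setminus S'|<n_0$. Each point of $V_{S'}$ is $\hat x+Tv$, with $v$ supported on $S\cup S'$ and $v_i=-\hat u_i$ on $S\setminus S'$. Then

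$$\|r-Tv\|^2-\|r\|^2\ge c_0^2\|v\|^2-2b\sum_{j\in S'\setminus S}|v_j|\ge k\big(c_0^2h^2-b^2/c_0^2\big)>0.$$

So ML detection succeeds on $\mathcal E_1\cap\mathcal E_2$.

Šidák's inequality [16] states that centered jointly Gaussian variables satisfy $\Pr(|Z_j|\le b\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le b)$. It gives

$$\Pr\big(|\langle r,t_j\rangle|\le b\text{ for all }j\big)\ge(1-e^{-2\ell})^M\ge c\,e^{-C\kappa'}.$$

The covariance of $(\hat u_i)_{i\in S}$ is at least $\lambda I/C_0^2$. This vector is therefore the sum of an $\mathcal N(0,\lambda I/C_0^2)$ vector and an independent vector. Conditioning on the latter gives

$$\Pr\big(|\hat u_i|\ge h\text{ for all }i\in S\big)\ge(1-C_0h/\sqrt\lambda)^K\ge e^{-C\kappa'}.$$

For large $\lambda_0$ and $N$, both of these probabilities exceed $e^{-N/2}$. The remaining conditions in $\mathcal E_1$ and $\mathcal E_2$ each fail with probability at most $e^{-0.8N}$, by the chi-squared bound and Lemma 5. Hence $\Pr(\mathcal E_1)\Pr(\mathcal E_2)\ge c\,e^{-C\kappa'}$. □

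### 6.4. Proof of Theorem 3

Write $\alpha_N=K/N$. For $0<\rho<1-\alpha_N$, define $\lambda>0$ by

$$1+\lambda=\frac{(1-\alpha_N)(1-\rho)}{\alpha_N\rho}.$$

Under $Q_S$, the direction $v=y/\|y\|$ has density

$$(1+\lambda)^{-K/2}\Big(1-\frac{\lambda}{1+\lambda}\|P_Sv\|^2\Big)^{-N/2}$$

with respect to the uniform law on the sphere. Where $\|P_Sv\|^2\ge1-\rho$, this density is at least $\exp(ND(\alpha_N,1-\rho)/2)$. Partitioning the sphere into the ML decision regions gives

$$\Pr(\rho_{\min}\le\rho)\le\binom MK e^{-ND(\alpha_N,1-\rho)/2}\,P_{\rm av}.$$

By Theorem 2(a), $P_{\rm av}\le4e^{-cN}$, uniformly over frames and over $\rho$ near $\rho^*$. For $\rho$ slightly larger than $\rho^*$ and large $N$, the factor multiplying $P_{\rm av}$ is at most $e^{cN/2}$. □
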